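# The Price of Fixed Rankings in Adversarial Classification with Attack-Dependent Detection Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attack detectors are commonly built by fixing a score and tuning a threshold to the traffic. Dritsoula, Loiseau and Musacchio proved that this design loses nothing in their classification game, provided that the threshold is random and that being detected costs the same for every attack. They suggested that a suitable ranking of attacks might extend the result to attack-dependent costs.

We determine how far it extends. We consider one attacker type, $n$ attack vectors, and detection costs that differ by a factor of at most $\kappa$. The defender fixes $k$ rankings knowing only the attacker's payoffs. She then tunes random thresholds to the environment and raises an alarm when any threshold is reached. We compare her loss, net of the part that no classifier can prevent, with that of an unrestricted defender, in the worst case over games. The best single ranking loses a factor of exactly $\sqrt\kappa$. For $\kappa\ge2$ and $0<\epsilon\le1$, the number of rankings necessary and sufficient for a factor $1+\epsilon$ is $\Theta(\log\kappa+\sqrt{\log(1/\epsilon)})$. If arbitrary classifiers may be fixed in advance and $\kappa$ is unrestricted, exact optimality takes $n(n+1)/2+1$ of them in the worst case, against $n+1$ for constant costs.

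## I. Introduction

A detector has two parts that change at different speeds. Its score, which orders observations by how suspicious they are, is designed once. Its threshold is adjusted whenever normal traffic, the frequency of attacks or the cost of false alarms changes. Against an attacker who adapts, it is not obvious that any score remains good through such changes.

Dritsoula, Loiseau and Musacchio [1] showed that one does. In their game, the defender may use any of the $2^n$ classifiers on $n$ attack vectors, yet a random threshold on the attacker's reward $R$ always gives her the equilibrium payoff. Their proof needs the detection cost $c_d$ to be the same for all attacks. They point out that this fails when, for instance, a fine grows with the fraud. For that case they propose to look for a ranking, built from $R$ and $c_d$, along which the equilibrium probability of detection increases [1, Sec. II-A].

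In this paper, we show that no such ranking exists in general, and we measure what can be achieved instead. The defender fixes $k$ rankings before learning the environment and raises an alarm when any of $k$ random thresholds is reached. Detection costs differ by a factor of at most $\kappa$. All factors below are worst-case ratios of her avoidable loss, defined in Section II, to that of an unrestricted defender.

1. First, the best single ranking loses a factor of exactly $\sqrt\kappa$. It orders attacks by their normalized reward divided by $\sqrt{c_d}$.
2. Second, $k$ rankings lose a factor between $(\kappa^{1/(2k)}-1)/2$ and $\kappa^{1/(2k)}$.
3. Third, for every fixed $\kappa>1$, the factor is $1+2^{-\Theta(k^2)}$ as $k$ grows. This is our main result. No fixed number of rankings is exact, but a factor $1+\epsilon$ takes only $\Theta(\sqrt{\log(1/\epsilon)})$ of them. Grouping attacks by cost would use about $1/\epsilon$ rankings, and expanding the costs in binary would use about $\log(1/\epsilon)$.
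4. Finally, conjunctions of two thresholds are exact. There are at most $n(n+1)/2+1$ of them, and when $\kappa$ is unrestricted no family of classifiers can improve this bound.

### A. Related Work

*a) Adversarial classification:* The closest work after [1] is by Roussillon and Loiseau [2], who allow attack-dependent costs and several attacker types. They show that the defender can threshold a function with one parameter per type. These parameters must be fitted to the environment, and they change the order of the attack vectors. That a single ranking can fail is visible from their formula. They do not bound the resulting loss or the number of rankings needed, and we know of no earlier bounds on either. Our lower bounds apply to their model, which contains ours.

Lisý et al. [3] optimize a random operating point for a given detector. Our question is how to choose the detectors. Braverman and Garg [4] study randomization when agents pay to change a one-dimensional feature.

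*b) Techniques:* The detection functions (2) below are those of [2], and they have the same form as the coverage vectors of security games [5]. Lemma 1 is a standard separation argument, in the spirit of Carr and Vempala [6]. Our construction uses hierarchical hat functions, as in the Faber–Schauder basis.

The problem also resembles Kolmogorov's superposition theorem [7], by which every continuous function on a square is a sum of functions of five fixed scores. Mixing thresholds produces only nonnegative, nondecreasing functions of the scores. Under that restriction, our lower bound rules out exact representation with any fixed number of scores.

Section II defines the game. Section III proves the first two results and Section IV proves the last two. Section V gives numerical examples and Section VI concludes. The more technical proofs are in the Appendix.

**Notational Conventions:** We write $z_+=\max(z,0)$. Functions on a finite set are treated as vectors, with pointwise inequalities and inner product $f\cdot\pi$. A classifier is identified with the set of vectors that it flags.

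## II. The Classification Game

An agent is an attacker with probability $p\in(0,1)$. Otherwise it draws a vector from a distribution $P_N$ with full support on a finite set $\mathcal V$. The attacker chooses $v\in\mathcal V$ and the defender simultaneously chooses a classifier $C\subseteq\mathcal V$. The payoffs are those of [1], except that $c_d$ depends on $v$:
$$
U^A(v,C)=R(v)-c_d(v)\mathbb 1_{v\in C},\qquad
U^D(v,C)=-U^A(v,C)-\sum_{w\in C}f(w).
$$
Here $R\ge0$, $c_d>0$, and $f=\frac{1-p}{p}c_{fa}P_N$, where $c_{fa}>0$ is the cost of a false alarm.

**Definition 1 (Attack model and environment).** The *attack model* is $(\mathcal V,R,c_d)$, and its *spread* is $\max c_d/\min c_d$. The *environment* is $f$. Every strictly positive vector is a possible environment.

The attacker can always secure $u_0=\max_v(R(v)-c_d(v))$. We call $r=R-u_0$ the *normalized reward*. It satisfies $r\le c_d$, with equality at some vector. If the defender flags each $v$ with probability $\pi(v)$, her *avoidable loss* against a best response is
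$$
J_f(\pi)=A(\pi)+f\cdot\pi,\qquad A(\pi)=\max_v\big(r(v)-c_d(v)\pi(v)\big)\ge0. \tag{1}
$$

A *library* $\mathcal L$ is a nonempty set of classifiers. Mixing over $\mathcal L$ yields the detection functions in $\Pi(\mathcal L)$, the convex hull of the indicators of its members. As in [1], the false alarm term does not depend on the attacker's action, so the game is best-response equivalent to a zero-sum game. Hence a defender restricted to $\mathcal L$ has payoff $-u_0-\min_{\Pi(\mathcal L)}J_f$ in every Nash equilibrium.

Let $J_f^*$ be the minimum of $J_f$ over $[0,1]^{\mathcal V}$. It is positive, since $A(0)>0$ and $f>0$.

**Definition 2 (Price).** The *price* of $\mathcal L$ is
$$
\rho(\mathcal L)=\sup_{f>0}\ \frac{\min_{\pi\in\Pi(\mathcal L)}J_f(\pi)}{J_f^*}.
$$
The library is *exact* if its price is 1.

**Definition 3 (Banks of rankings).** A *ranking* is a total order $\succeq$ on $\mathcal V$. Its *threshold classifiers* are the sets $\{w:w\succeq v\}$ and the empty set. A *bank* of $k$ rankings is the library of all unions $C_1\cup\dots\cup C_k$, where $C_j$ is a threshold classifier of the $j$-th ranking. We let $\rho_k(\kappa)$ be the supremum, over attack models of spread at most $\kappa$, of the least price of a bank of $k$ rankings.

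A real-valued *score* gives a ranking by breaking ties arbitrarily. In these terms, Theorem 1 of [1] gives $\rho_1(1)=1$.

For $u\ge0$, define
$$
\pi_u(v)=\frac{(r(v)-u)_+}{c_d(v)}\in[0,1]. \tag{2}
$$
A detection function satisfies $A(\pi)\le u$ if and only if $\pi\ge\pi_u$. Therefore $J_f^*=\min_{u\ge0}(u+f\cdot\pi_u)$. The next lemma, proved in the Appendix, removes the environment from the problem.

**Lemma 1.** *Let $1\le\rho<\infty$. A library $\mathcal L$ has price at most $\rho$ if and only if, for every $u\ge0$, there is $\pi\in\Pi(\mathcal L)$ with*
$$
\pi_{\rho u}\le\pi\le\rho\,\pi_u. \tag{3}
$$
*In particular, $\mathcal L$ is exact if and only if $\Pi(\mathcal L)$ contains every $\pi_u$.*

### A. Model discussion and limitations

The rankings may depend on $R$ and $c_d$ in any way, and the thresholds may be correlated in any way. Two restrictions matter: the rankings do not depend on the environment, and alarms are combined by disjunction. A score refitted to each environment is exact [2], and so are conjunctions (Section IV-C).

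Subtracting $u_0$ makes the price invariant under adding a constant to all rewards. All our lower-bound examples have $u_0=0$, so they also bound the ratio of total losses. Our upper bounds hold for total losses whenever $u_0\ge0$.

## III. The Price of Threshold Strategies

In this section, we determine the price of one ranking exactly, and the price of $k$ rankings up to a constant factor.

**Theorem 1.** *For every $\kappa\ge1$, $\rho_1(\kappa)=\sqrt\kappa$, and the score $r/\sqrt{c_d}$ has price at most $\sqrt\kappa$ in every model of spread at most $\kappa$. For every $k\ge1$,*
$$
\tfrac12\big(\kappa^{1/(2k)}-1\big)\le\rho_k(\kappa)\le\kappa^{1/(2k)}.
$$

The intuition comes from (2). When false alarms are cheap, $u=0$ and attacks should be ordered by $r/c_d$. When they are expensive, $u$ is large and only the vectors of highest $r$ should be flagged. The geometric mean of these two scores balances the two risks.

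**Lemma 2.** *Suppose that $c_d(v)$ and $c_d(w)$ differ by a factor of at most $\rho^2$, and that $r(w)/\sqrt{c_d(w)}\le r(v)/\sqrt{c_d(v)}$. Then $\pi_{\rho u}(w)\le\rho\,\pi_u(v)$ for all $u\ge0$.*

*Proof.* We may assume that $r(w)>\rho u$. The hypotheses give $r(w)\le\rho\,r(v)$ and $r(w)/c_d(w)\le\rho\,r(v)/c_d(v)$. Hence
$$
\pi_{\rho u}(w)=\frac{r(w)}{c_d(w)}\Big(1-\frac{\rho u}{r(w)}\Big)\le\rho\,\frac{r(v)}{c_d(v)}\Big(1-\frac u{r(v)}\Big)=\rho\,\pi_u(v).\qquad\square
$$

*Proof of Theorem 1.* Put $q=\kappa^{1/(2k)}$.

*Step 1: upper bound.* Partition $\mathcal V$ into $k$ bands, within each of which costs differ by a factor of at most $q^2$. Ranking $j$ places band $j$ on top and orders it by $r/\sqrt{c_d}$. Given $u$, define $g_j$ on band $j$ by
$$
g_j(v)=\max\{\pi_{qu}(w): w\text{ in band }j,\ w\preceq_j v\},
$$
and set $g_j=0$ elsewhere. Draw $\xi$ uniformly from $(0,1]$ and flag $\bigcup_j\{g_j\ge\xi\}$. This classifier belongs to the bank, because $g_j$ is nondecreasing along ranking $j$. Its detection function equals $g_j$ on band $j$. By Lemma 2, it satisfies (3) with $\rho=q$.

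*Step 2: lower bound.* Assume that $\kappa>1$, and take
$$
\mathcal V=\{0,\dots,k\},\qquad R(i)=q^i,\qquad c_d(i)=q^{2i}.
$$
The spread is $\kappa$ and $u_0=0$. Consider a bank of finite price $\rho$. Some vector $i$ is at the top of none of its $k$ rankings, so every classifier that contains $i$ contains another vector.

Apply (3) with $u=q^{i-1}$. Then $\pi(j)=0$ for $j<i$, and $\pi(j)\le\rho q^{-j}$ for $j>i$. Thus
$$
q^{-i}\Big(1-\frac\rho q\Big)\le\pi(i)\le\sum_{j>i}\pi(j)\le\frac{\rho\,q^{-i}}{q-1},
$$
which gives $\rho\ge(q-1)/2$.

*Step 3: one ranking.* Use the same model with $k=1$. If vector 1 is on top, (3) at $u=0$ gives $1\le\pi(0)\le\pi(1)\le\rho/q$. If vector 0 is on top, (3) at $u=1$ gives $\pi_\rho(1)\le\pi(1)\le\pi(0)=0$. In both cases $\rho\ge q=\sqrt\kappa$. $\square$

## IV. Near-Equilibrium Analysis

Theorem 1 says little when the price is close to 1. We now treat that regime. Let $K(\kappa,\epsilon)$ be the least $k$ such that $\rho_k(\kappa)\le1+\epsilon$.

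**Theorem 2.** *The following hold, with absolute constants in each $\Theta$.*

*(i) For $\kappa\ge2$ and $0<\epsilon\le1$,*
$$
K(\kappa,\epsilon)=\Theta\big(\log\kappa+\sqrt{\log(1/\epsilon)}\big).
$$

*(ii) For each fixed $\kappa>1$, as $\epsilon\to0$,*
$$
(1-o(1))\sqrt{\log_2(1/\epsilon)}\le K(\kappa,\epsilon)\le(4+o(1))\sqrt{\log_2(1/\epsilon)}.
$$

*(iii) For $1<\kappa\le2$ and $k\ge1$,*
$$
\rho_k(\kappa)-1=\big((\kappa-1)2^{-k}\big)^{\Theta(k)}.
$$

The square root has the same origin in both bounds. A bank of $k$ rankings can distinguish about $2^k$ cost levels while keeping the vectors in order of reward. It can also depart from the reward order at about $k$ different scales. Each scale improves the accuracy by a factor of $2^{\Theta(k)}$.

Theorem 2 follows from Theorem 1 and the two propositions below. The choice of parameters is given in the Appendix.

### A. A lower bound for arbitrary rankings

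**Proposition 1.** *Let $\kappa>1$, $k\ge1$, and*
$$
\gamma=\min(\kappa-1,1),\qquad \theta=\frac{\gamma}{(k+1)^2\,2^{k+2}}.
$$
*There is a model of spread at most $\kappa$, with $R$ and $c_d$ affine in $k+1$ integer features, in which every bank of $k$ rankings has price at least $1+\theta^{k+1}/6$.*

The model has $k+1$ targets of geometrically decreasing value, and an attack vector counts the accesses to each. The fine grows with the total number of accesses. Formally, let $N=(k+1)2^k$, $\mathcal V=\{0,\dots,N\}^{k+1}$, and
$$
R(v)=1+\sum_{\ell=0}^k\theta^{\ell+1}v_\ell,\qquad c_d(v)=1+4\theta\sum_{\ell=0}^kv_\ell .
$$
We have $1\le R\le c_d\le1+\gamma\le2$ and $R(0)=c_d(0)$. So the spread is at most $\kappa$, $u_0=0$ and $r=R$.

**Lemma 3.** *For every bank of $k$ rankings in this model, there are an index $\ell\in\{0,\dots,k\}$ and vectors $v,v'$ with the following properties. The vector $v'$ is obtained from $v$ by increasing coordinate $\ell$ by some $d\ge1$. Every classifier of the bank that contains $v$ also contains either $v'$ or a vector of reward at most $R(v)-\theta^\ell$.*

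*Proof.* Define the *lag* of $v$ in ranking $j$ by
$$
\operatorname{lag}_j(v)=R(v)-\min\{R(w):w\succeq_jv\}\ge0.
$$
Call $v$ *$\ell$-free* if none of its lags lies in $[\theta^{\ell+1},\theta^\ell)$. There are $k$ lags and $k+1$ disjoint intervals, so every vector is $\ell$-free for some $\ell$. Fix an $\ell$ for which at least a fraction $1/(k+1)$ of all vectors are $\ell$-free.

Partition $\mathcal V$ into lines along coordinate $\ell$. Some line contains at least $(N+1)/(k+1)>2^k$ vectors that are $\ell$-free. Two of them have the same set
$$
S=\{j:\operatorname{lag}_j<\theta^{\ell+1}\}.
$$
Call them $v$ and $v'$, with $v'_\ell>v_\ell$.

A classifier that contains $v$ contains $\{w:w\succeq_jv\}$ for some $j$. There are two cases.

- If $j\notin S$, then $\operatorname{lag}_j(v)\ge\theta^\ell$, because $v$ is $\ell$-free. The classifier therefore contains a vector of reward at most $R(v)-\theta^\ell$.
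- If $j\in S$, then $\operatorname{lag}_j(v')<\theta^{\ell+1}\le R(v')-R(v)$. This excludes $v\succeq_jv'$, so the classifier contains $v'$. $\square$

*Proof of Proposition 1.* Consider a bank of finite price $\rho=1+\epsilon$, and take $\ell,v,v',d$ from Lemma 3. Put $u=R(v)-\theta^\ell\in[0,2]$, and let $\pi$ satisfy (3).

Since $\pi\le\rho\pi_u$, vectors of reward at most $u$ are never flagged. Lemma 3 then gives $\pi(v)\le\pi(v')$, and hence $\pi_{\rho u}(v)\le\rho\,\pi_u(v')$. Using $u\le2$ on the left and $c_d(v)\le2$ on the right, we obtain
$$
\frac{\theta^\ell-2\epsilon}{c_d(v)}\le(1+\epsilon)\frac{\theta^\ell(1+d\theta)}{c_d(v)+4d\theta}\le(1+\epsilon)\frac{\theta^\ell}{c_d(v)}\cdot\frac{1+d\theta}{1+2d\theta}.
$$
The last fraction is at most $1-\theta/2$, since $d\ge1$ and $\theta\le1/2$. Therefore
$$
1-2\epsilon\theta^{-\ell}\le1+\epsilon-\theta/2 .
$$
This gives $\theta/2\le3\epsilon\theta^{-k}$, as claimed. $\square$

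### B. A matching construction

**Proposition 2.** *Let $\kappa\ge1$, and let $b\ge0$, $L\ge1$ and $B\ge2$ be integers with*
$$
2^b\ge2(L+1)B(\kappa-1),\qquad B^L\ge\kappa .
$$
*Every model of spread at most $\kappa$ has a bank of $b+4L+5$ rankings with price at most $1+\kappa B^{-L}$. The bound holds even if each classifier may use only one of the rankings.*

We must keep track of how much probability each part of the construction uses. Given a list of scores, say that a function has *weight at most $m$* if it equals $\sum_C\beta_C\mathbb 1_C$, where $\beta\ge0$, $\sum_C\beta_C\le m$, and each $C$ is a threshold classifier of one score in the list. We use three facts.

- Weight bounds add under nonnegative linear combinations.
- A nondecreasing function $g$ of one score, with values in $[0,m]$, has weight at most $m$, since $g=\int_0^m\mathbb 1_{g\ge\xi}\,d\xi$.
- The functions of weight at most 1 form a closed set. Each is the detection function of a mixed strategy, obtained by giving the remaining probability to the empty classifier.

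Let $G_0=\{1,\frac12,\frac14,\dots\}$. Obtain $G_\ell$ by cutting every gap of $G_{\ell-1}$ into $B$ equal parts.

The next lemma is the core of the construction. It represents a hinge whose slope varies slightly, but arbitrarily, from one vector to another. Each level of the grid contributes two scores, which perturb the order only at the scale of that level. The proof is in the Appendix.

**Lemma 4.** *Let $x,\lambda:\mathcal V\to[0,1]$ and $0\le\eta\le1/(2(L+1)B)$. There are $2(L+1)$ scores with the following property. For any list that contains them, together with a score of which $x$ is a nondecreasing function, and for every $a\in G_L$, the function*
$$
(1-\eta\lambda)(x-a)_+
$$
*has weight at most $1-a$.*

*Proof of Proposition 2.* Dividing $R$, $c_d$ and $f$ by $\min c_d$ changes no price, so assume that $1\le c_d\le\kappa$. Replacing $r$ by $r_+$ changes no $\pi_u$, so assume that $0\le r\le c_d$. Define
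$$
y=\frac{\max(r,1)}{c_d}\in[1/\kappa,1],\qquad x^-=\min(r,1),\qquad x^+=1-\frac1{\max(r,1)} .
$$
Checking the cases $r\ge1$ and $r<1$ gives
$$
\pi_{1/(1-a)}=\frac{y\,(x^+-a)_+}{1-a}\qquad(0\le a<1), \tag{4}
$$
$$
\pi_a=y\,(x^--a)_++a\,\pi_1\qquad(0\le a\le1). \tag{5}
$$

*Step 1: the scores.* Put $\sigma=1/\kappa$ and $\tau=(1-\sigma)2^{-b}$. Write
$$
y=\sigma+\tau(D+1-\lambda),
$$
where $D(v)\in\{0,\dots,2^b-1\}$ and $\lambda(v)\in[0,1]$. Let $D_0,\dots,D_{b-1}$ be the binary digits of $D$, and let $\eta=\tau/(\sigma+\tau)$. Then
$$
y=\tau\sum_{i<b}2^iD_i+(\sigma+\tau)(1-\eta\lambda), \tag{6}
$$
and $\eta\le(\kappa-1)2^{-b}\le1/(2(L+1)B)$.

Our list consists of the score $r$, the $b$ scores $rD_i$, and the scores of Lemma 4 for $x^-$ and for $x^+$. It has $1+b+4(L+1)$ members.

*Step 2: exact representation on a grid.* Let $x$ be $x^-$ or $x^+$. Then $x=\varphi(r)$ for a nondecreasing $\varphi$ with values in $[0,1]$ and $\varphi(0)=0$. For $a\in G_L$, the function
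$$
D_i\,(x-a)_+=(\varphi(rD_i)-a)_+
$$
therefore has weight at most $1-a$. By (6) and Lemma 4, $y(x-a)_+$ has weight at most
$$
\big(\tau(2^b-1)+\sigma+\tau\big)(1-a)=1-a.
$$
By closedness, the same bound holds for $a=0$.

Now (4) shows that $\pi_{1/(1-a)}$ has weight at most 1 for all $a\in G_L\cup\{0\}$ with $a<1$. This includes $\pi_1$. Then (5) shows that $\pi_a$ has weight at most 1 for all $a\in G_L\cup\{0\}$.

*Step 3: rounding.* Put $\rho=1+\kappa B^{-L}$. For each $u\ge0$ we find $u'\in[u,\rho u]$ such that $\pi_{u'}$ has weight at most 1. Then $\pi=\pi_{u'}$ satisfies (3), which completes the proof.

- If $u\le1$, round $u$ up to $G_L\cup\{0\}$. This multiplies it by at most $1+B^{-L}$.
- If $u\ge\kappa$, take $u'=u$, since $\pi_u=0$.
- If $1<u<\kappa$, round $1-1/u$ up to a point $a\in G_L$. All gaps of $G_L$ have length at most $B^{-L}/2$, so $1-a\ge(1-\kappa B^{-L}/2)/u>0$. Since $\kappa B^{-L}\le1$, the number $u'=1/(1-a)$ lies in $[u,\rho u]$. $\square$

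### C. Exact equilibria

Proposition 1 excludes exact banks of any fixed size. We finally ask how small an exact library can be when its classifiers are arbitrary.

**Theorem 3.** *(i) In every model with $n$ vectors, the classifiers*
$$
\{v:\ r(v)\ge t\ \text{ and }\ r(v)/c_d(v)\ge t'\},\qquad t,t'\in\mathbb R,
$$
*form an exact library with at most $n(n+1)/2+1$ members.*

*(ii) For every $n$, there is a model with $n$ vectors, whose spread grows with $n$, in which every exact library has at least $n(n+1)/2+1$ members.*

*Proof of (i).* Given $u$, draw $\xi,\xi'$ independently and uniformly from $(0,1)$, and take $t=u/\xi$ and $t'=\xi'$. A vector with $r\le0$ is never flagged. Any other vector is flagged with probability $(1-u/r)_+\,r/c_d=\pi_u$. By Lemma 1, the library is exact.

In a nonempty member, choose a vector minimizing $r$ and a vector minimizing $r/c_d$. This unordered pair, whose elements may coincide, determines the member. There are $n(n+1)/2$ such pairs. $\square$

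Part (ii) is proved in the Appendix.

## V. Numerical Results

Consider a small fraud $v_0$ with $(R,c_d)=(1,1)$ and a large fraud $v_1$ with $(R,c_d)=(10,100)$. The spread is 100. Minimizing (1) gives the following equilibrium losses.

| Environment $f$ | Unrestricted | $v_1$ on top | $v_0$ on top |
|---|---|---|---|
| $(0.01,\ 0.9)$ | 0.1 | 0.91 | 0.1 |
| $(100,\ 1)$ | 1.09 | 1.09 | 10 |

The optimal detection function is $(1,\,0.1)$ in the first environment and $(0,\,0.09)$ in the second. Each ranking loses a factor above 9 in one of them, close to the worst case $\sqrt{100}$.

Now suppose that $\kappa=100$ and that a price of $1+10^{-6}$ is required. The cost bands of Theorem 1 guarantee it with about $2.3\times10^6$ rankings. Proposition 2, with $L=2$, $B=10^4$ and $b=23$, guarantees it with 36.

## VI. Concluding Remarks

Among bounds on the spread, constant detection cost is the only one under which a fixed ranking, or any fixed number of rankings, is always exact. The threshold theorem of [1] does survive approximately. One ranking is within $\sqrt\kappa$ of optimal, and for fixed $\kappa>1$ the excess loss of $k$ rankings decays as $2^{-\Theta(k^2)}$ and no faster. A designer who can combine alarms by conjunction avoids the loss with two scores.

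We leave two questions open. The leading constant in Theorem 2(ii) is only known to lie between 1 and 4. We also do not know whether polylogarithmically many rankings in $1/\epsilon$ suffice when there are several attacker types, as in [2].

## Appendix

*Proof of Lemma 1.* Suppose that (3) can be met for every $u$. Given $f$, choose $u$ with $J_f^*=u+f\cdot\pi_u$. The corresponding $\pi$ satisfies $J_f(\pi)\le\rho u+\rho f\cdot\pi_u=\rho J_f^*$.

Conversely, suppose that (3) cannot be met for some $u$. Consider the set
$$
Q=\{(a,g):\ a\ge A(\pi)\text{ and }g\ge\pi\text{ for some }\pi\in\Pi(\mathcal L)\}.
$$
It is closed, convex and upward closed, and it does not contain $(\rho u,\rho\pi_u)$. Strict separation gives $(f_0,f)\ge0$ such that
$$
\rho\,(f_0u+f\cdot\pi_u)<\min_{\pi\in\Pi(\mathcal L)}\big(f_0A(\pi)+f\cdot\pi\big).
$$
Both sides are continuous in $(f_0,f)$. We may thus make all coordinates positive and rescale so that $f_0=1$. Then $\rho J_f^*<\min_{\Pi(\mathcal L)}J_f$, so the price exceeds $\rho$. $\square$

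*Proof of Lemma 4.*

*Step 1: the scores.* Fix $\ell\in\{0,\dots,L\}$ and list $G_\ell$ as $1=z_0>z_1>\cdots$. The gaps $\Delta_i=z_i-z_{i+1}$ are nonincreasing in $i$. Let $T_i$ be the function on $[0,1]$ that equals 1 at $z_i$, vanishes at 0 and at all other grid points, and is linear on each gap. Its support is $I_i=[z_{i+1},z_{i-1}]$, where $z_{-1}=1$.

For each parity $e\in\{0,1\}$, the intervals $I_i$ with $i\equiv e\pmod 2$ cover $(0,1]$ and have disjoint interiors. On each of them, the other hats of that parity vanish. Define
$$
s_{\ell,e}(v)=x(v)-\lambda(v)\sum_{i\equiv e}\Delta_i\,T_i(x(v)).
$$
These $2(L+1)$ scores do not depend on $a$. For $z\in I_i$, we have $0\le\Delta_iT_i(z)\le z-z_{i+1}$. Hence
$$
x(v)\in I_i\ \text{ and }\ i\equiv e\quad\Longrightarrow\quad s_{\ell,e}(v)\in I_i. \tag{7}
$$

*Step 2: splitting the hinge.* Fix $a\in G_L$, and let $a_\ell$ be the least point of $G_\ell$ that is at least $a$. Then $a=a_L\le\dots\le a_0$. Define
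$$
h_0(z)=(z-a_0)_+,\qquad h_\ell(z)=(z-a_\ell)_+-(z-a_{\ell-1})_+\quad(1\le\ell\le L).
$$
These functions are nonnegative and sum to $(z-a)_+$. The function $h_\ell$ vanishes on $[0,a_\ell]$ and is linear on the gaps of $G_\ell$. So, in the notation of level $\ell$, $h_\ell=\sum_ih_\ell(z_i)T_i$.

We claim that
$$
h_\ell(z_i)\le B\Delta_i\quad\text{for all }i. \tag{8}
$$
For $\ell=0$, this follows from $h_0(z_i)\le z_i=2\Delta_i$. For $\ell\ge1$, we may assume that $a_\ell<a_{\ell-1}$ and $z_i>a_\ell$, since otherwise $h_\ell(z_i)=0$.

The interval $[a_\ell,a_{\ell-1}]$ lies in one gap of $G_{\ell-1}$. That gap has length $B\Delta$, where $\Delta$ is the length of the gap of $G_\ell$ just above $a_\ell$. Since $z_i>a_\ell$, we have $\Delta\le\Delta_i$. Thus $h_\ell(z_i)\le a_{\ell-1}-a_\ell\le B\Delta_i$, which proves (8).

*Step 3: the functions of the scores.* Let $\psi_{\ell,e}$ be the continuous function on $[0,1]$ that vanishes at 0 and has slope $\eta\,h_\ell(z_i)/\Delta_i$ on $I_i$, for each $i\equiv e$. A nonzero slope requires $z_i>a_\ell$, and then $I_i\subseteq[a,1]$. So $\psi_{\ell,e}$ is nondecreasing and vanishes on $[0,a]$. By (8), its slope is at most $\eta B$.

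By (7), $x(v)$ and $s_{\ell,e}(v)$ lie in a common interval on which $\psi_{\ell,e}$ is linear, unless both are 0. In either case,
$$
\psi_{\ell,e}(s_{\ell,e})=\psi_{\ell,e}(x)-\eta\lambda\sum_{i\equiv e}h_\ell(z_i)T_i(x).
$$
Let $\Psi=\sum_{\ell,e}\psi_{\ell,e}$. Summing over both parities and all levels gives
$$
\sum_{\ell,e}\psi_{\ell,e}(s_{\ell,e})=\Psi(x)-\eta\lambda\,(x-a)_+ .
$$
The function $\Psi$ vanishes on $[0,a]$ and has slope at most $2(L+1)\eta B\le1$. Therefore $\psi_*(z)=(z-a)_+-\Psi(z)$ is nonnegative and nondecreasing, and
$$
(1-\eta\lambda)(x-a)_+=\psi_*(x)+\sum_{\ell,e}\psi_{\ell,e}(s_{\ell,e}).
$$
Each term on the right is a nonnegative, nondecreasing function of one score in the list. Since $x$ and all the $s_{\ell,e}$ are at most 1, the total weight is at most $\psi_*(1)+\Psi(1)=1-a$. $\square$

*Proof of Theorem 2.* Note that $\rho_k(\kappa)$ is nonincreasing in $k$. Let $\gamma=\min(\kappa-1,1)$.

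For the upper bounds in (i) and (ii), put $\Lambda=\log_2(\kappa/\epsilon)$ and apply Proposition 2 with
$$
L=\lceil\sqrt\Lambda/2\rceil,\qquad B=2^{\lceil2\sqrt\Lambda\rceil},\qquad b=\lceil\log_2(2(L+1)B\kappa)\rceil .
$$
Then $B^L\ge\kappa/\epsilon$, so
$$
K(\kappa,\epsilon)\le\log_2\kappa+4\sqrt\Lambda+O(\log(2+\Lambda)).
$$
Both upper bounds follow, since $\sqrt\Lambda\le\sqrt{\log_2\kappa}+\sqrt{\log_2(1/\epsilon)}$.

For the lower bounds, suppose that $\rho_k(\kappa)\le1+\epsilon\le2$. Theorem 1 gives $\kappa^{1/(2k)}\le5$, so $k=\Omega(\log\kappa)$. Proposition 1 gives
$$
\log_2\frac1\epsilon\le\log_26+(k+1)\Big(k+2+2\log_2(k+1)+\log_2\frac1\gamma\Big).
$$
For fixed $\kappa>1$, the right side is $k^2+O(k\log(k+1))$. For $\kappa\ge2$ we have $\gamma=1$, so this estimate is uniform in $\kappa$. This proves (i) and (ii).

For (iii), $\gamma=\kappa-1$. Put $\zeta=\gamma2^{-k}$. In Proposition 1 we have $\theta\ge\gamma2^{-5k}$, so $\rho_k(\kappa)-1\ge\zeta^{13k}$.

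If $k<50$, Theorem 1 gives $\rho_k(\kappa)-1\le\gamma/2\le\zeta^{k/2500}$. If $k\ge50$, apply Proposition 2 with
$$
b=\lfloor k/2\rfloor,\qquad L=\lfloor k/10\rfloor,\qquad B=\Big\lfloor\frac{2^b}{2(L+1)\gamma}\Big\rfloor\ge\zeta^{-1/4}.
$$
Since $b+4L+5\le k$, we get $\rho_k(\kappa)-1\le2\zeta^{L/4}\le\zeta^{k/160}$. $\square$

*Proof of Theorem 3(ii).* Let $M=n3^n$, $e_1=0$, and $e_j=3^{j-n-1}$ for $2\le j\le n+1$. Take
$$
\mathcal V=\{1,\dots,n\},\qquad R(j)=M^j,\qquad c_d(j)=\frac{M^j}{1-e_j}.
$$
Then $u_0=0$. Let $\mathcal L$ be exact, and fix $i\in\mathcal V$. By Lemma 1, some random classifier $C\in\mathcal L$ has detection function $\pi_u$ for $u=M^{i-1}$. It never flags a vector below $i$. For $i\le j\le n$,
$$
e_j\le\Pr[j\notin C]\le e_j+1/M .
$$
We also have $\Pr[n+1\notin C]=1=e_{n+1}$. Hence, for $i\le j\le n$,
$$
\Pr\big[\{i,\dots,j\}\subseteq C,\ j+1\notin C\big]\ge e_{j+1}-\sum_{l\le j}e_l-\frac nM\ge\frac{e_{j+1}}2-3^{-n}>0 .
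$$
So, for each pair $i\le j$, the library contains a classifier whose least element is $i$ and whose first run of consecutive elements ends at $j$. These $n(n+1)/2$ classifiers are distinct and nonempty. Since $\pi_{M^n}=0$, the library also contains the empty classifier. $\square$
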